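# Mean prediction in errors-in-variables models with unknown error covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** A structural errors-in-variables model is studied in which the measurement errors in the response and in the covariates are jointly normal with a completely unknown covariance matrix. The error in the equation has an unknown distribution. For polynomial regression on a normal latent vector, of any degree and dimension, all observationally equivalent models are found. For nonsingular errors, the regression function is identifiable if and only if its gradient lies on no quadric, and the best mean predictor is identifiable if and only if no such quadric has a linear term. Under the latter condition, a strongly consistent and $\sqrt n$-consistent estimator of this predictor is constructed. The key step is a reduction of conditional cumulants modulo primes. For one latent covariate, identifiability is proved for every latent distribution and every Borel regression function that is not almost surely affine.

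## 1 Introduction

In a structural errors-in-variables (EIV) model, the response $y$ depends on a latent vector $\xi$ through a regression function $g$, and only the surrogate $x=\xi+\delta$ is recorded. Given an i.i.d. sample $(y_i,x_i)$, $i=1,\dots,n$, and a new value $x_0$, one can predict either the response $y_0$ or its error-free part $\eta_0=g(\xi_0)$. The best *individual* and *mean* predictors are
$$\hat y_0=\mathbf E[y_0\mid x_0],\qquad \hat\eta_0=\mathbf E[\eta_0\mid x_0].$$
They differ when the measurement error $\epsilon$ in the response is correlated with $\delta$.

Kukush and Senko [10] showed that ordinary least squares (OLS) estimates $\hat y_0$ consistently in multivariate linear and scalar polynomial models. Their estimator of $\hat\eta_0$ uses the covariance of $\epsilon$ and $\delta$, and they conclude that this covariance has to be known. We ask: **for which regression functions is it really needed?**

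Identifiability without side information goes back to Reiersøl [12], who treated the straight line. Polynomials in one covariate are treated in [6] and, for Berkson errors, in [7]. For multivariate Berkson models, Wang [14] obtains estimators under an identifiability assumption. The results of [1] rely on additional error-free covariates. The closest general theorems are those of Schennach and Hu [13], for a scalar covariate under smoothness conditions, and of Gassiat, Le Corff and Lehéricy [4], for signals in any dimension with tails lighter than normal. Both allow non-normal errors, but both require the error in $y$ to be independent of the error in $x$. Then $\hat\eta_0=\hat y_0$, and our question does not arise.

We answer it completely for polynomials in a normal latent vector. The answer depends only on the quadratic equations satisfied by $\nabla g$. The covariance is not needed for any nonlinear polynomial in one variable, nor for $\xi_1\xi_3+\xi_2\xi_3^3$, but it is needed for $\xi_1\xi_3+\xi_2\xi_3^2$. There are also models in which the mean predictor can be estimated although $g$ cannot. The proof borrows two algebraic ideas: a congruence for Gaussian moments used by Derksen, van den Essen and Zhao [3, proof of Proposition 4.6], and the vector field that Gordan and Noether [5] attach to a polynomial with vanishing Hessian (see also [2]).

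Section 2 describes the equivalent polynomial models, and Section 3 constructs the predictor. Section 4 deals with general regression functions and latent distributions, and Section 5 sums up.

Vectors are columns, $\nabla^2g$ is the Hessian matrix, and $A>0$ means that $A$ is positive definite. We write c.f. for characteristic function.

## 2 Identifiability in a multivariate polynomial EIV model

### 2.1 Model and main assumptions

Let
$$y=g(\xi)+e+\epsilon,\qquad x=\xi+\delta, \tag{1}$$
where $y$ is real, $\xi$ takes values in $\mathbb R^m$, and $e$ is the error in the equation. We use the following conditions.

**(i)** $\xi$, $e$ and $(\delta^T,\epsilon)^T$ are independent.

**(ii)** $(\delta^T,\epsilon)^T$ is Gaussian with zero mean, $\mathbf Ee=0$, and $\mathbf Ee^2<\infty$.

**(iii)** $\xi\sim\mathcal N(\mu,S)$ with $S>0$.

**(iv)** $g$ is a polynomial.

Put $\Sigma_\delta=\mathbf{Cov}(\delta)$, $\Sigma_x=S+\Sigma_\delta$, $\sigma=\mathbf E\delta\epsilon$ and $\sigma_\epsilon^2=\mathbf E\epsilon^2$. Nothing is assumed known. A quantity is *identifiable* in a given model if it takes the same value in every model that satisfies (i)–(iv) and yields the same law of $(x,y)$.

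Let $\Theta$ be the set of tuples $\theta=(g,\mu,S,\Sigma_\delta,\sigma)$ with $S>0$. For convenience, $\Sigma_\delta$ may be any symmetric matrix here. Define
$$\Phi_\theta(s,t)=\exp\left(-\tfrac12s^T\Sigma_\delta s-t\sigma^Ts\right)\mathbf E\exp\left(is^T\xi+itg(\xi)\right).$$
For each real $t$, the function $\Phi_\theta(\cdot,t)$ is entire and not identically zero. If $\psi$ is the c.f. of $e+\epsilon$, the c.f. of $(x,y)$ is
$$\varphi(s,t)=\psi(t)\Phi_\theta(s,t). \tag{2}$$

Denote by $\mathcal R(g)$ the linear space of pairs $(M,b)$, with $M$ a symmetric $m\times m$ matrix and $b\in\mathbb R^m$, such that
$$\nabla g^TM\nabla g+2b^T\nabla g\equiv\kappa \tag{3}$$
for some constant $\kappa$. Its nonzero elements describe the quadrics, including hyperplanes, that contain the image of $\nabla g$. Finding $\mathcal R(g)$ amounts to solving a linear system.

### 2.2 Regression of $y$ on $x$

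As in [10], we first condition on the surrogate.

**Lemma 1.** *Assume (i)–(iv). Put $X=\Sigma_x^{-1}(x-\mu)$ and $G(u)=g(\mu+Su)+\sigma^Tu$. Then*
$$y=G(X+\gamma)+\zeta+e,$$
*where $X$, $(\gamma,\zeta)$ and $e$ are independent, and $(\gamma,\zeta)$ is centered Gaussian with*
$$\mathbf{Cov}(\gamma)=S^{-1}-\Sigma_x^{-1},\qquad \mathbf E\gamma\zeta=-S^{-1}\sigma,\qquad \mathbf E\zeta^2=\sigma_\epsilon^2+\sigma^TS^{-1}\sigma .$$
*Moreover,*
$$\hat\eta_0=\hat y_0-\sigma^T\Sigma_x^{-1}(x_0-\mu). \tag{4}$$

*Proof.* Set $u=S^{-1}(\xi-\mu)$, $\gamma=u-X$ and $\zeta=\epsilon-\sigma^Tu$. Then $G(u)+\zeta=g(\xi)+\epsilon$. Both $\gamma$ and $\zeta$ are uncorrelated with $x$, so by joint normality the pair is independent of $x$. The covariances follow from $\mathbf{Cov}(u)=S^{-1}$ and $\mathbf{Cov}(X)=\Sigma_x^{-1}$. Finally, $\mathbf E[\epsilon\mid x]=\sigma^TX$, which gives (4). ∎

Because the law of $e$ is unknown, the data determine the higher cumulants of $G(v+\gamma)+\zeta$ only up to terms that do not depend on $v$. This turns out to be enough to recover $G$.

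**Lemma 2.** *Let $G,G'$ be real polynomials on $\mathbb R^m$, and let $(\gamma,\zeta)$, $(\gamma',\zeta')$ be centered Gaussian vectors. Let $k_j(v)$ and $k_j'(v)$ be the $j$th cumulants of $G(v+\gamma)+\zeta$ and $G'(v+\gamma')+\zeta'$. If $k'_j-k_j$ is constant in $v$ for every $j\ge1$, then $G'-G$ is constant.*

*Proof.* Let $A\subset\mathbb R$ be the ring generated over $\mathbb Z$ by the coefficients of $G,G'$ and the entries of the two covariance matrices. With $Z=(\gamma,\zeta)$, write
$$Y:=G(v+\gamma)+\zeta=G(v)+\sum_{\alpha\ne0}a_\alpha(v)Z^\alpha,\qquad a_\alpha\in A[v].$$
By Isserlis' formula, $\mathbf EZ^\alpha$ is a sum of products of covariances, taken over all pairings of the factors of $Z^\alpha$. Hence all moments and cumulants of $Y$ belong to $A[v]$.

Fix an odd prime $p$ and $\alpha\neq0$. Let $\mathbb Z/p\mathbb Z$ permute cyclically $p$ equal factors of $Z^{p\alpha}$, leaving the others in place. This action preserves the weights of the pairings. It fixes no pairing: since $p$ is odd, one of the $p$ factors is paired with an outside factor, and the action changes the partner of the latter. All orbits therefore have size $p$, and $\mathbf EZ^{p\alpha}\in pA$. Raising to the power $p$ is additive modulo $p$, so
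$$\mathbf EY^p\equiv G(v)^p\pmod{pA[v]}.$$

On the other hand, $\mathbf EY^p=\sum_\pi\prod_{J\in\pi}k_{|J|}$, where $\pi$ runs over the partitions of the set $\mathbb Z/p\mathbb Z$. The only partitions invariant under translation are the partition with one block and the partition into singletons. The others form orbits of size $p$. Thus
$$k_p(v)+k_1(v)^p\equiv G(v)^p\pmod{pA[v]}. \tag{5}$$

Subtract (5) from its analogue for $G'$. We find that $(G'-G)^p$ is congruent to the constant $k'_p-k_p+(k'_1-k_1)^p$. Suppose that $G'-G$ contains a term $av^\beta$ with $a\ne0$ and $\beta\ne0$. Comparing the coefficients of $v^{p\beta}$ gives $a^p\in pA$ for every odd prime $p$. Then every prime is invertible in the finitely generated ring $A[1/(2a)]$.

This is impossible. A field that is finitely generated as a ring is finite, so the quotient of $A[1/(2a)]$ by a maximal ideal has prime characteristic. ∎

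### 2.3 Observationally equivalent models

The next lemma is a version of the argument of Gordan and Noether.

**Lemma 3.** *Let $g$ be a polynomial, $(M,b)\in\mathcal R(g)$, and $w=M\nabla g+b$. Then*
$$\nabla^2g\cdot w=0,\qquad w(v+\tau w(v))=w(v)\quad(v\in\mathbb R^m,\ \tau\in\mathbb R),\qquad \operatorname{tr}(M\nabla^2g)=0.$$

*Proof.* The first identity is the derivative of (3). It shows that $\nabla g$, and hence $w$, is constant along the trajectories of the vector field $w$. This gives the second identity for small $\tau$, and then for all $\tau$ because both sides are polynomials.

Consequently, the map $v\mapsto v+\tau w(v)$ has the inverse $v\mapsto v-\tau w(v)$. Its Jacobian $\det(I_m+\tau M\nabla^2g(v))$ is thus invertible in $\mathbb R[v,\tau]$, and so equals 1. The coefficient of $\tau$ gives the third identity. ∎

For $\theta\in\Theta$ and $(M,b)\in\mathcal R(g)$ with $S+M>0$, define $\theta'=T_{M,b}\theta$ by
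$$\mu'=\mu,\quad S'=S(S+M)^{-1}S,\quad \Sigma'_\delta=\Sigma_\delta+S-S',\quad \sigma'=\sigma-S(S+M)^{-1}b, \tag{6}$$
$$g'(v)=g\left(v+MS^{-1}(v-\mu)\right)+b^TS^{-1}(v-\mu). \tag{7}$$
Put $\lambda=\kappa+b^T(S+M)^{-1}b$, with $\kappa$ from (3).

**Lemma 4.** *Let $\theta,\theta'\in\Theta$.*

*(a) If $\theta'=T_{M,b}\theta$, then $\Phi_{\theta'}(s,t)=e^{-\lambda t^2/2}\Phi_\theta(s,t)$.*

*(b) Suppose that $\Phi_{\theta'}(s,t)=r(t)\Phi_\theta(s,t)$ for some function $r$, all $s$, and all $t$ near zero. Then, up to an additive constant in $g'$, we have $\theta'=T_{M,b}\theta$ for some $(M,b)\in\mathcal R(g)$ with $S+M>0$.*

*Proof.* Adding the same multiple of $I_m$ to $\Sigma_\delta$ and $\Sigma_\delta'$ affects neither statement, so let both matrices be positive definite. Then $\theta$ and $\theta'$ are parameters of models (1) with $e=0$ and any sufficiently large $\sigma_\epsilon^2$, $\sigma_\epsilon'^2$.

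In both parts $\mu'=\mu$ and $\Sigma_x'=\Sigma_x$; in (b), take $t=0$ to see this. Apply Lemma 1 to the two models and put
$$D=\mathbf{Cov}(\gamma')-\mathbf{Cov}(\gamma)=S'^{-1}-S^{-1},\qquad d=\mathbf E\gamma'\zeta'-\mathbf E\gamma\zeta=S^{-1}\sigma-S'^{-1}\sigma'.$$
Relations (6) hold precisely for
$$M=SDS,\qquad b=SS'^{-1}(\sigma-\sigma')=S(D\sigma+d), \tag{8}$$
and then $S+M=SS'^{-1}S>0$. With these $M$ and $b$, relation (7) is equivalent to $G'=G$. Since $\nabla G(u)=S\nabla g(\mu+Su)+\sigma$, we have
$$Q:=\nabla G^TD\nabla G+2d^T\nabla G=\nabla g^TM\nabla g+2b^T\nabla g+\sigma^TD\sigma+2d^T\sigma. \tag{9}$$
Finally, let $F(v,t)=\mathbf E\exp\{it(G(v+\gamma)+\zeta)\}$, and define $F'$ likewise. Then
$$e^{-\sigma_\epsilon^2t^2/2}\,\Phi_\theta(s,t)=\mathbf E\,e^{is^Tx}F(X,t). \tag{10}$$

(a) Here $G'=G$ and $Q$ is constant. By (8) and (9),
$$Q+\sigma'^TS'^{-1}\sigma'-\sigma^TS^{-1}\sigma=\kappa+(\sigma-\sigma')^TS'^{-1}(\sigma-\sigma')=\lambda.$$
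Choose $\sigma_\epsilon'^2=\sigma_\epsilon^2-\lambda$, so that $\mathbf E\zeta'^2-\mathbf E\zeta^2=-Q$. Move the covariance matrix of $(\gamma,\zeta)$ linearly to that of $(\gamma',\zeta')$. By Gaussian integration by parts, the derivative of $F(v,t)$ along this segment is
$$\tfrac12\mathbf E\left[\left(it\operatorname{tr}(D\nabla^2G)-t^2(\nabla G^TD\nabla G+2d^T\nabla G-Q)\right)e^{it(G+\zeta)}\right],$$
where $G$ and its derivatives are taken at $v+\gamma$. It vanishes by (9) and by Lemma 3 applied to $(D,d)\in\mathcal R(G)$. Hence $F'=F$, and (10) gives the statement.

(b) By (10), uniqueness of Fourier transforms and continuity in $v$, there is a function $r_1$ with $F'(v,t)=r_1(t)F(v,t)$ for all $v$ and all small $t$. Differentiating the logarithms at $t=0$, we see that Lemma 2 applies. After changing $g'$ by a constant, we may assume $G'=G$. By (9), it remains to prove that $Q$ is constant.

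Fix a small $t\ne0$. Let $\hat f$ be the Fourier transform, with kernel $e^{-i\omega^Tv}$, of the tempered distribution $f=e^{itG}$. The transform of $F(\cdot,t)$ is $\hat f(\omega)\,\mathbf Ee^{i\omega^T\gamma+it\zeta}$, and similarly for $F'$. Hence, for some constant $C$,
$$\left(e^{-q/2}-C\right)\hat f=0,\qquad q(\omega):=\omega^TD\omega+2td^T\omega.$$
Take $\omega_0$ in the support of $\hat f$. Then $C=e^{-q(\omega_0)/2}$. As $q$ is real, $e^{-q/2}-C$ is the product of $q-q(\omega_0)$ and a smooth function without zeros. Thus $(q-q(\omega_0))\hat f=0$, that is, $q(-i\nabla)f=q(\omega_0)f$. Explicitly,
$$t^2Q-it\operatorname{tr}(D\nabla^2G)=q(\omega_0).$$
The real part shows that $Q$ is constant. ∎

**Theorem 1.** *Two models satisfying (i)–(iv), with parameters $(\theta,\psi)$ and $(\theta',\psi')$, yield the same law of $(x,y)$ if and only if*
$$\theta'=T_{M,b}\theta,\qquad \psi'(t)=e^{\lambda t^2/2}\psi(t)\quad(t\in\mathbb R)$$
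*for some $(M,b)\in\mathcal R(g)$ with $S+M>0$.*

*Proof.* Sufficiency follows from (2) and Lemma 4(a).

Conversely, let the laws coincide. As $\psi'$ has no zeros near the origin, Lemma 4(b) gives $\theta'=T_{M,b}\theta$, up to a constant $c$ added to (7). Then $\Phi_{\theta'}=e^{ict-\lambda t^2/2}\Phi_\theta$ everywhere. Since $\Phi_\theta(\cdot,t)\not\equiv0$, we obtain $\psi'(t)e^{ict-\lambda t^2/2}=\psi(t)$ for all $t$. The errors have zero means, so $c=0$. ∎

### 2.4 Identifiability of the mean predictor

Consider two conditions on the polynomial, the second of which implies the first.

**(A)** $b=0$ for every $(M,b)\in\mathcal R(g)$.

**(B)** $\mathcal R(g)=\{0\}$.

**Theorem 2.** *Assume (i)–(iv).*

*(a) Under (A), the vector $\sigma$ and the mean predictor are identifiable. Under (B), $\theta$ and the law of $e+\epsilon$ are identifiable.*

*(b) Let the covariance matrix of $(\delta^T,\epsilon)^T$ be nonsingular. If (A) fails, the mean predictor is not identifiable. If (B) fails, $g$ is not identifiable.*

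*Proof.* The law of $(x,y)$ determines $\hat y_0$, $\mu$ and $\Sigma_x$. By (4), the mean predictor is therefore identifiable exactly when $\sigma$ is. Part (a) follows from Theorem 1.

For (b), take $(M,b)\in\mathcal R(g)$ and apply $T_{\tau M,\tau b}$. Keep $e$, and replace $\sigma_\epsilon^2$ with $\sigma_\epsilon^2-\lambda$. For small $|\tau|$, the new error covariance matrix is still positive definite. By Theorem 1, we obtain a model with the same law of observations. If $b\ne0$ and $\tau\ne0$, then $\sigma'\ne\sigma$ by (6).

Now let (B) fail. We can choose $(M,b)\in\mathcal R(g)$ with $w=M\nabla g+b\not\equiv0$. Indeed, if $w\equiv0$ for a nonzero pair, then $M$ has a nonzero row $a^T$, the function $a^T\nabla g$ is constant, and we take $(0,a)$ instead.

Suppose that $g'=g$ for all small $\tau$. Differentiating (7) at $\tau=0$ gives $w(v)^TS^{-1}(v-\mu)\equiv0$. Substitute $v+w(v)$ for $v$ and use Lemma 3. This yields $w^TS^{-1}w\equiv0$, a contradiction. ∎

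**Example 1.** If $\det\nabla^2g\not\equiv0$, the image of $\nabla g$ has interior points, and (B) holds. This covers every polynomial of degree at least 2 in one variable.

**Example 2.** For $m\le2$, both (A) and (B) are equivalent to the absence of a vector $a\ne0$ with $a^T\nabla g$ constant. Such a vector clearly violates (A). Conversely, let (B) fail, and choose $w\not\equiv0$ as above. The field $w$ is constant on each line $v+\mathbb Rw(v)$, and nonparallel lines in the plane meet. Hence all values of $w$ are multiples of one vector $a\neq 0$, and Lemma 3 gives $\nabla^2g\cdot a\equiv0$.

**Example 3.** The polynomial $g=\xi_1\xi_3+\xi_2\xi_3^2$ has no direction of constant slope. However, $(\partial_1g)^2-\partial_2g=0$, so (A) fails. For $\mu=0$ and $S=I_3$, formulas (6) and (7) give
$$g'=(1+\tau)\xi_1\xi_3+\xi_2\xi_3^2-\tfrac\tau2\xi_2,\qquad S'=\operatorname{diag}\left(\tfrac1{1+\tau},1,1\right),\qquad \sigma'=\sigma+\left(0,\tfrac\tau2,0\right)^T.$$
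In contrast, $\xi_1\xi_3+\xi_2\xi_3^3$ satisfies (B), although its Hessian determinant also vanishes. Its gradient fills the cylinder $\{(u,u^3,v):u,v\in\mathbb R\}$, which lies on no quadric.

**Example 4.** Let $g$ be homogeneous of degree $k\ge2$, with linearly independent partial derivatives. The three terms in (3) have distinct degrees $2k-2$, $k-1$ and $0$, so (A) holds. Perazzo's cubic [11],
$$g=\xi_1\xi_4^2+\xi_2\xi_4\xi_5+\xi_3\xi_5^2,$$
is of this kind. It violates (B), because $\partial_1g\,\partial_3g=(\partial_2g)^2$. With nonsingular errors, its mean predictor is identifiable, while $g$ and $\Sigma_\delta$ are not.

## 3 Mean prediction in a multivariate polynomial EIV model

### 3.1 Estimator of the mean predictor

Suppose that an upper bound $k\ge1$ for $\deg g$ is given. Let $\tilde y_0$ be the OLS predictor from the regression of $y$ on all monomials in $x$ of degree at most $k$. Let $\bar x$ and $\hat\Sigma_x$ be the sample mean and the sample covariance matrix.

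To estimate $\sigma$, we remove $\psi$ from (2) by cross-multiplication, in the manner of the contrast in [4]. The set $\Theta_k=\{\theta'\in\Theta:\deg g'\le k,\ g'(0)=0\}$ is open in a Euclidean space. It is exhausted by the compact sets
$$K_R=\{\theta'\in\Theta_k:\ |\theta'|\le R,\ S'\ge R^{-1}I_m\},\qquad R=1,2,\dots$$
With $\varphi_n$ the empirical c.f. of $(x,y)$, put
$$\Psi_n(\theta')(s,t)=\varphi_n(s,t)\Phi_{\theta'}(0,t)-\varphi_n(0,t)\Phi_{\theta'}(s,t).$$
Let $\|\cdot\|$ be the norm of $L_2([-1,1]^{m+1})$. Take the smallest $R\le n$ such that $\|\Psi_n\|\le n^{-1/4}$ somewhere on $K_R$, and let $\hat\theta$ be a measurable minimizer of $\|\Psi_n\|$ over this $K_R$. If there is no such $R$, let $\hat\theta$ be a fixed point of $\Theta_k$. With $\hat\sigma$ the last component of $\hat\theta$, define
$$\tilde\eta_0=\tilde y_0-\hat\sigma^T\hat\Sigma_x^{-1}(x_0-\bar x).$$

**Theorem 3.** *Assume (i)–(iv) and (A). Then, for every $x_0$,*
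$$\tilde\eta_0\to\hat\eta_0\ \text{ a.s.},\qquad \tilde\eta_0-\hat\eta_0=O_P(n^{-1/2}).$$
*Under (B), $\hat\theta$ converges a.s., and at the same rate, to $\theta$ with the constant term of $g$ removed.*

*Proof.* By Lemma 1, $\mathbf E[y\mid x]$ is a polynomial of degree at most $k$, and $\mathbf{Var}(y\mid x)$ is a polynomial. The Gram matrix of the monomials is nonsingular because $\Sigma_x>0$. The strong law and the central limit theorem show that $\tilde y_0$, $\bar x$ and $\hat\Sigma_x$ are strongly consistent and $\sqrt n$-consistent. In view of (4), it remains to study $\hat\theta$.

Define $\Psi$ as $\Psi_n$, with $\varphi$ in place of $\varphi_n$. It is a continuously differentiable map from $\Theta_k$ to $L_2$. By Lemma 4 and analyticity in $s$, its zero set $\mathcal F$ consists of the points $T_{M,b}\theta$ with constant terms removed. Formula (8) recovers $(M,b)$ smoothly from such a point. Thus $\mathcal F$ is a closed submanifold of $\Theta_k$ of dimension $\dim\mathcal R(g)$.

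We claim that at each $\theta_*\in\mathcal F$ the kernel of the derivative of $\Psi$ equals the tangent space of $\mathcal F$. Let dots denote derivatives in a direction belonging to the kernel. Then $\dot\Phi(s,t)=\rho(t)\Phi_{\theta_*}(s,t)$ for all $s$ and small $t$, with some function $\rho$. Let $f$ be the density of $\mathcal N(\mu_*,S_*)$, and put $h=fe^{itg_*}$. Cancelling the exponential factor in $\Phi_{\theta_*}$ and inverting the Fourier transform, we get
$$\frac{\dot f}{f}+it\dot g+\frac{\operatorname{tr}(\dot\Sigma_\delta\nabla^2h)}{2h}-it\frac{\dot\sigma^T\nabla h}{h}=\rho(t).$$
The left-hand side is a polynomial in $t$, so each of its coefficients is constant on $\mathbb R^m$. The coefficient of $t^2$ is $-\frac12\nabla g_*^T\dot\Sigma_\delta\nabla g_*+\dot\sigma^T\nabla g_*$. Hence $(\dot\Sigma_\delta,-\dot\sigma)\in\mathcal R(g_*)$.

If this pair is zero, then $\dot f/f$ and $\dot g$ are constant, which forces $\dot\mu=0$, $\dot S=0$ and $\dot g=0$. The kernel thus has dimension at most $\dim\mathcal R(g_*)$. This equals $\dim\mathcal R(g)$, since by (7) the images of $\nabla g_*$ and $\nabla g$ differ by an invertible affine map. The kernel contains the tangent space, and the claim follows.

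Consequently, for every $R$ there is a constant $C_R$ such that
$$\operatorname{dist}(\theta',\mathcal F)\le C_R\|\Psi(\theta')\|,\qquad\theta'\in K_R. \tag{11}$$
Otherwise, some sequence $\theta_j\to\theta_*\in\mathcal F$ would satisfy $\|\Psi(\theta_j)\|/\operatorname{dist}(\theta_j,\mathcal F)\to0$. Let $\pi_j$ be a nearest point of $\mathcal F$ to $\theta_j$. A limit point of $(\theta_j-\pi_j)/|\theta_j-\pi_j|$ would be a unit vector that is normal to $\mathcal F$ and lies in the kernel, contrary to the claim.

Put $\Delta_n=\|\varphi_n-\varphi\|+\|\varphi_n(0,\cdot)-\varphi(0,\cdot)\|$. The summands of $\varphi_n$ are bounded and i.i.d., so $\mathbf E\Delta_n^8=O(n^{-4})$. Hence $\Delta_n=O_P(n^{-1/2})$ and, by the Borel–Cantelli lemma, $\Delta_n=o(n^{-1/4})$ a.s. Also, $\|\Psi_n-\Psi\|\le C_R'\Delta_n$ on $K_R$.

Let $R_*$ be the smallest $R$ with $K_R\cap\mathcal F\ne\emptyset$. For $R<R_*$, the norm $\|\Psi\|$ is bounded away from zero on $K_R$. So a.s., for all large $n$, the procedure selects $R_*$, and $\|\Psi(\hat\theta)\|\le2C'_{R_*}\Delta_n$. By (11), $\operatorname{dist}(\hat\theta,\mathcal F)=O(\Delta_n)$.

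Under (A), all points of $\mathcal F$ have the same last component $\sigma$. Under (B), $\mathcal F$ is a single point. Both statements follow. ∎

**Remark 1.** The polynomial model of [10] contains a further term $c^Tz$. There $z$ is observed, is independent of the other variables, and has a nonsingular covariance matrix. This case is covered as well: absorb $c^T(z-\mathbf Ez)$ into $e$ when estimating $\sigma$, and include $z$ among the OLS regressors.

### 3.2 Confidence interval for the error-free response

Given $x_0$, the variable $\eta_0$ is distributed as $g(W)$, where
$$W\sim\mathcal N\left(\mu+S\Sigma_x^{-1}(x_0-\mu),\ S-S\Sigma_x^{-1}S\right).$$
Let $H$ be its distribution function. Define $H_n$ by substituting $\hat\theta$ for $\theta$, with the constant term of $\hat g$ chosen so that $\hat g$ has mean $\bar y$ under $\mathcal N(\hat\mu,\hat S)$. Let $J_\alpha$ be the interval between the $\alpha/2$ and $1-\alpha/2$ quantiles of $H_n$. If $\hat\Sigma_\delta$ is not positive definite, put $J_\alpha=\mathbb R$.

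**Theorem 4.** *Assume (i)–(iv), (B) and $\Sigma_\delta>0$. Then $\mathbf P(\eta_0\in J_\alpha\mid x_0)\to1-\alpha$ as $n\to\infty$.*

*Proof.* The vector $W$ is nondegenerate and $g$ is nonconstant, so $H$ is continuous. By Theorem 3, a.s. $H_n\to H$ weakly, and hence uniformly. The coverage probability given $x_0$ and the sample therefore tends to $1-\alpha$ a.s. Dominated convergence finishes the proof. ∎

## 4 Mean prediction in other EIV models

For one latent covariate, both (iii) and (iv) can be dropped. In contrast to [13], the measurement errors must be normal, but they may be correlated, and no regularity is required.

We use two classical theorems, transferred conformally from the disc to a strip (see [9]). By the theorem of F. and M. Riesz, if the Poisson integral of a finite complex boundary measure is holomorphic, then the measure has a density, equal a.e. to the nontangential limit of the integral. By the Luzin–Privalov theorem, a holomorphic function with nontangential limit zero on a set of positive measure vanishes.

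**Theorem 5.** *Consider all models (1) with $m=1$ that satisfy (i) and (ii), where $g$ is Borel and the law of $\xi$ is arbitrary. Suppose that in one of them $g(\xi)$ is not a.s. equal to an affine function of $\xi$. Then every such model with the same law of $(x,y)$ has the same $\Sigma_\delta$ and $\sigma$, and the same laws of $(\xi,g(\xi))$ and $e+\epsilon$. In particular, if $\mathbf E|g(\xi)|<\infty$, it has the same mean predictor.*

*Proof.* Number two equivalent models so that $a:=\Sigma_{\delta,2}-\Sigma_{\delta,1}\ge0$, and put $b=\sigma_2-\sigma_1$. Let $P_j$ be the law of $\xi$ and $\varphi_j$ the c.f. of $(\xi,g(\xi))$ in model $j$. For some $t_0>0$,
$$\varphi_1(s,t)=r(t)\,e^{-as^2/2-bst}\varphi_2(s,t),\qquad s\in\mathbb R,\ |t|\le t_0, \tag{12}$$
where $r$ is continuous, has no zeros, and $r(0)=1$. We repeatedly use the fact that a random variable is degenerate if its c.f. has modulus 1 on an interval. In this proof, primes denote derivatives.

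*Case 1: $a=b=0$.* Here $P_1=P_2$ and $e^{itg_1}=r(t)e^{itg_2}$ a.s., so $g_1-g_2$ is a.s. a constant. As in Theorem 1, this constant is zero and $\psi_1=\psi_2$. This is the required conclusion. We show that in the other cases (12) forces both $g_1$ and $g_2$ to be a.s. affine.

*Case 2: $a=0$, $b\ne0$.* Dividing $g_1$ and $g_2$ by $b$, we may take $b=1$. Again $P_1=P_2=:P$. For $0<t\le t_0$ we have $|\varphi_2(s,t)|\le\min(1,Ce^{st})$. Hence
$$U_t(z)=\frac1{2\pi}\int e^{-isz}\varphi_2(s,t)\,ds$$
is holomorphic in the strip $\Pi_t=\{-t<\operatorname{Im}z<0\}$. For $0<u<t$,
$$e^{-su}\varphi_2(s,t)=\frac{\sinh s(t-u)}{\sinh st}\,\varphi_2(s,t)+\frac{\sinh su}{\sinh st}\,\frac{\varphi_1(s,t)}{r(t)}.$$
The two ratios of hyperbolic sines are the Fourier transforms of the Poisson kernels of $\Pi_t$. So $U_t$ is the Poisson integral of $e^{itg_2}P$ on the upper edge and $r(t)^{-1}e^{itg_1}P$ on the lower edge. Thus $P$ has a density $f$, and the boundary values of $U_t$ are $fe^{itg_2}$ and $r(t)^{-1}fe^{itg_1}$.

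Put $\tau=t_0/2$. For $0<h\le\tau$, the function $E_h=U_{t_0}/U_{t_0-h}$ is meromorphic in $\Pi_\tau$. Its upper boundary values are $e^{ihg_2}$ a.e. on $\{f>0\}$. Boundary uniqueness gives $E_{h_1}E_{h_2}=E_{h_1+h_2}$ for $h_1+h_2\le\tau$. In particular, $E_h=E_{h/N}^N$ for every $N$, so $E_h$ has neither zeros nor poles. Its logarithmic derivative is additive and continuous in $h$. Hence $E_h'/E_h=ihB$, with $B$ holomorphic in $\Pi_\tau$.

For $0<t<\tau$, boundary uniqueness also gives $U_t=U_\tau/E_{\tau-t}$, which continues $U_t$ to $\Pi_\tau$. On the lower edge of $\Pi_t$,
$$r(t)U_t(v-it)=f(v)e^{itg_1(v)}\quad\text{for a.e. }v. \tag{13}$$
The modulus of the left-hand side is a continuous version of $f$, and so does not depend on $t$. A zero of $U_\tau$ would thus produce a vertical segment of zeros. Therefore $U_\tau$ has no zeros, $f$ is positive and smooth, and $e^{itg_1}$ has a smooth version.

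The logarithmic derivative of that version is imaginary, and it is additive and continuous in $t$. So it equals $it\beta(v)$ with $\beta$ real. With $\ell=f'/f$ and $A=U_\tau'/U_\tau-i\tau B$, relation (13) yields
$$A(v-it)+itB(v-it)=\ell(v)+it\beta(v).$$
The operator $\partial_t+i\partial_v$ annihilates holomorphic functions of $v-it$. Applying it once, and then again, we obtain
$$B(v-it)=\beta+\ell'+it\beta',\qquad 0=2\beta'+\ell''+it\beta''.$$
Hence $\beta''=0$ and $\ell''=-2\beta'$, so $\log f$ is a polynomial of degree at most 3. Since $f$ is integrable, $\ell''=0$. Then $\beta$ and $B$ are real constants. For each small $t>0$, the functions $e^{it(g_1(v)-\beta v)}$ and $e^{it(g_2(v)-Bv)}$ are therefore a.s. constant. So $g_1$ and $g_2$ are a.s. affine.

*Case 3: $a>0$.* Replacing $g_j(v)$ with $g_j(v)-bv/a$, we may take $b=0$. Let $\phi_a$ be the density of $\mathcal N(0,a)$. By (12), the measure $e^{itg_1}P_1$ has the density
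$$f_t(z)=r(t)\int\phi_a(z-v)e^{itg_2(v)}P_2(dv).$$
This is an entire function of order at most 2. On the real line, $f_0>0$ and $f_t=f_0e^{itg_1}$ a.e. Thus $f_{t/N}^N=f_0^{N-1}f_t$ for all $N$. At every point, the orders of vanishing of $f_t$ and $f_0$ are then congruent modulo every $N$, and hence equal.

By Hadamard's factorization theorem, $f_t/f_0$ is the exponential of a polynomial of degree at most 2. Its logarithmic derivative is additive and continuous in $t$, and imaginary on the real line. It follows that $g_1=q$ a.s. and $f_t=f_0e^{itq}$, for a real polynomial $q$ of degree at most 2.

Suppose that $\deg q=2$. After a common shift of the latent variables, $q(v)=q_2v^2+q_0$. Put
$$\nu(dv)=e^{-v^2/(2a)}P_2(dv),\qquad L_t(z)=\int e^{zv/a+itg_2(v)}\nu(dv).$$
Since $f_t=r(t)\phi_aL_t$, we have
$$r(t)L_t(z)=e^{itq(z)}L_0(z). \tag{14}$$
Note that $|L_t(\pm1+iu)|\le L_0(\pm1)$. Taking $t=t_0$ or $t=-t_0$ in (14) gives $|L_0(\pm1+iu)|\le Ce^{-2t_0|q_2u|}$. So the measures $e^{\pm v/a}\nu(dv)$ have bounded densities. The finite measure $\nu$ is dominated by their sum, and hence has a square integrable density.

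By Plancherel's theorem, $\int|L_t(iu)|^2du$ is finite, positive and independent of $t$. Since $q(iu)$ is real, (14) implies $|r(t)|=1$. At $z=0$ we then get $|L_t(0)|=L_0(0)$, so $g_2$ is a.s. constant. But then $L_t/L_0$ is constant in $z$, which contradicts (14).

Thus $q(v)=q_1v+q_0$. By (12) at $t=0$,
$$\varphi_1(s,t)=e^{iq_0t}\varphi_1(s+q_1t,0)=e^{iq_0t-a(s+q_1t)^2/2}\varphi_2(s+q_1t,0).$$
Comparison with (12) gives
$$\varphi_2(s,t)=\tilde r(t)e^{-aq_1st}\varphi_2(s+q_1t,0),$$
where $\tilde r$ is continuous and has no zeros. This is a relation of the form (12), without the term in $s^2$, for the functions $g_2(v)$ and $q_1v$. By Case 1 or Case 2, $g_2$ is a.s. affine as well. ∎

Theorem 5 applies to the exponential, trigonometric and absolute value models of [10, Section 4], with a correlated error $\epsilon$ added, whenever $g(\xi)$ is not a.s. affine in $\xi$.

**Remark 2.** For $m\ge2$, normality of $\xi$ cannot be dropped from Theorem 2. Let $\xi_2$ be uniform on $[1,2]$ and, given $\xi_2$, let $\xi_1\sim\mathcal N(0,1/\xi_2)$. Consider the two models with
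$$g=\pm\xi_1\xi_2,\qquad \sigma=(\mp1,0)^T,\qquad \Sigma_\delta=2I_2,\qquad \sigma_\epsilon^2=2,\qquad e=0.$$
In both, given $(\xi_2,\delta_2)$, the variables $x_1$ and $y$ are independent and centered normal, with variances $2+1/\xi_2$ and $2+\xi_2$. The laws of $(x,y)$ therefore coincide, although (B) holds. The two mean predictors are opposite, and they are nonzero because $\mathbf Ex_1\xi_1\xi_2=1$.

## 5 Conclusion

Individual prediction requires only the regression of $y$ on $x$; see [8, 10]. Mean prediction under correlated errors also requires their covariance, and we have determined when the data supply it. For a polynomial in a normal latent vector with nonsingular errors, the exact condition is (A). Under it, a corrected OLS predictor converges at the parametric rate, with only two moments of the equation error.

The stronger condition (B) is the exact requirement for recovering the regression function. It also yields an asymptotically exact confidence interval for $\eta_0$. With a single latent covariate, only affine regression functions can prevent identification, whatever the latent distribution.

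The rate in Theorem 3 holds at each fixed model; we do not claim uniformity or efficiency, and the estimator involves a nonconvex minimization. We do not know whether (B) remains sufficient for smooth nonpolynomial functions of a normal vector when $m\ge2$.
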